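Claude

*Autonomous unpublished manuscript*

*Article*

# One Addition per Sample Suffices for Order-Optimal Compressed Sensing of DCT-Sparse Signals

**Abstract:** A wearable electrocardiogram (ECG) sensor should transmit few measurements and spend little arithmetic on forming them. Dense random matrices need few measurements, while the known uniform guarantees for sparse ones lose logarithmic factors in the window length $N$. We show that this loss is unnecessary for signals that are $K$-sparse in the discrete cosine transform (DCT) basis, or in any orthonormal basis with entries $O(N^{-1/2})$. Our encoder adds each sample, with a random sign, to one of $M$ accumulators. For every $K$ and every fixed isometry constant, it satisfies the restricted isometry property (RIP) with the optimal order $M=O(K\log(eN/K))$, with probability at least $1-1/N$. When $K$ and $N/K$ tend to infinity, basis pursuit stably recovers any one prescribed $K$-sparse signal, with probability tending to one, from $(2+\varepsilon)K\log(N/K)$ measurements. This is the constant of a Gaussian matrix. Finally, for the DCT with $K$ proportional to $N$, every linear encoder with a fixed isometry constant below one needs $N-M-o(N)$ additions. Ours uses $N-M$.

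**Keywords:** electrocardiogram; compressed sensing; sparse sensing matrix; restricted isometry property; discrete cosine transform

## 1. Introduction

Long-term ECG monitoring is limited by the battery of the sensor. Compressed sensing (CS) is attractive in this setting because it moves most of the work to the receiver. In the system of Lee, Kim and Choi [1], a window $x=\Psi s\in\mathbb R^N$ is $K$-sparse in the DCT basis $\Psi$, with $K=N/10$ in their experiments. The sensor transmits $\Phi x$, where $\Phi$ is an $M\times N$ Bernoulli matrix. Their analysis of tree search, like that of most decoders, assumes the following property of $A=\Phi\Psi$.

**Definition 1.** The restricted isometry constant $\delta_K$ of $A$ is the maximum of $\big|\|As\|_2^2-1\big|$ over all $K$-sparse unit vectors $s$. The matrix satisfies the RIP of order $K$ if $\delta_K<1$.

The hypothesis $\delta_{2K}<0.5$ of [1] forces $M\ge cK\log(eN/K)$, and Bernoulli matrices attain this order [2]. However, applying such a matrix directly costs about $M$ additions per sample. Low-power ECG systems therefore use matrices with only a few nonzero entries per column [3,4]. This raises the question of how much compression must be given up for so cheap an encoder. Nelson, Price and Wootters [5] posed a closely related question: how sparse can a sign matrix be if its product with the Fourier matrix is to satisfy the RIP with few rows?

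The previous answers lose powers of $\log N$. The random demodulator has one nonzero entry per column and satisfies the RIP with $O(K\log^6N)$ rows [6]. Hashing sampled Fourier rows gives $O(K\log N\log^2(K\log N))$ rows [5]. The general theory of Bourgain, Dirksen and Nelson [7] loses polylogarithmic factors in both the row count and the column weight. For random sampling of Fourier rows, $O(K\log^2K\log N)$ rows suffice [8], and order $K\log N$ can be necessary [9]. All of these upper bounds exceed $N$ when $K/N$ is fixed and $N$ is large.

Two other lines of work remove the loss in different settings. Products of several fast transforms reach the optimal row count under restrictions on the parameters [10,11], but the sensor must then compute those transforms. Recent sparse embeddings [12,13] treat a single subspace, with column weight at least logarithmic.

In this work we analyze a balanced form of CountSketch [14], which has a single entry $\pm1$ in each column. We prove three results. The first two hold for every orthonormal basis with entries $O(N^{-1/2})$.

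- **All signals** (Theorem 1, Corollary 1). With high probability, $A$ attains any fixed isometry constant with $M=O(K\log(eN/K))$, for every $K$.
- **One signal** (Theorem 2). If $K$ and $N/K$ are large, then $(2+\varepsilon)K\log(N/K)$ measurements suffice for basis pursuit with high probability. The support and signs are arbitrary, but fixed before the matrix is drawn.
- **Additions** (Theorem 3). For the DCT with $K$ proportional to $N$, no linear encoder with a fixed isometry constant below one saves more than $o(N)$ of our $N-M$ additions.

The constant $2$ is the Donoho–Tanner threshold of Gaussian matrices as $M/N\to0$ [15]. For Gaussian thresholds of Fourier-type matrices at fixed $M/N$, see [16].

The difficulty is that a DCT-sparse signal may be concentrated on a few samples. For such a signal, the concentration of $\|\Phi x\|_2$ is far too weak for a union bound over all supports. We show that the peaks of all sparse signals have short descriptions, and that the errors of these descriptions obey one budget shared by all scales. This shared budget is what removes the logarithms.

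Several ingredients are borrowed. The descriptions come from the $p$-norm perceptron [17], which T. Zhang [18] used to bound covering numbers. Square summation over scales is familiar from chaining on uniformly convex bodies [19]. The separation of light and heavy terms goes back to Kahn and Szemerédi [20], and a related count of level sets appears in [12]. Theorem 2 uses an inexact dual certificate, as in [21]. Arithmetic progressions were used as an obstruction to universal sampling in [22].

Section 2 describes the encoder. Section 3 establishes the three results, with the proofs of the lemmas in the appendices. Section 4 discusses their scope, and Section 5 concludes.

## 2. Single-Addition ECG Sensing

Throughout, $\Psi$ is an $N\times N$ orthogonal matrix with
$$|\Psi_{tj}|\le \mu/\sqrt N .$$
Thus $\mu\ge1$, and the DCT has $\mu\le\sqrt2$. Logarithms are natural, a prime denotes transposition, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change from line to line.

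### 2.1. ECG Compression

Let $M\le N$, $B=\lceil N/M\rceil$ and $n=BM$, so that $N\le n<2N$. Pad signals with zeros to length $n$, and pad $\Psi$ with zero rows. Divide $[n]$ into $B$ consecutive *frames* of length $M$.

Let $h:[n]\to[M]$ be a uniformly random bijection on each frame, independently for different frames. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of $h$. The encoder is
$$(\Phi x)_b=\sum_{t:\,h(t)=b}\sigma_tx_t,\qquad b\in[M].\tag{1}$$
It needs no scaling and no transform, and it uses $N-M$ additions or subtractions (Table 1).

**Table 1.** The single-addition encoder.

| Stage | Operation |
|---|---|
| Input | Samples $x_1,\dots,x_N$ and the stored $h,\sigma$ |
| For $1\le t\le M$ | $y_{h(t)}:=\sigma_tx_t$ |
| For $M<t\le N$ | $y_{h(t)}:=y_{h(t)}+\sigma_tx_t$ |
| Output | $y=\Phi x$ |

### 2.2. ECG Reconstruction

The receiver observes $y=As+v$, where $A=\Phi\Psi$ and $\|v\|_2\le\eta$. Any RIP-based decoder may be used. For definiteness we take basis pursuit,
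$$\hat s\in\arg\min\{\|u\|_1:\ \|Au-y\|_2\le\eta\},\qquad \hat x=\Psi\hat s.\tag{2}$$
Candès [23] showed that if $\delta_{2K}\le0.4$, then for every $s$,
$$\|\hat s-s\|_2\le C\eta+CK^{-1/2}\min_{\|u\|_0\le K}\|s-u\|_1.\tag{3}$$
Under this condition the sensor need not sparsify the signal before applying (1).

## 3. Recovery Bounds for Single-Addition Sensing

We begin with standard facts.

**Lemma 1.**

(a) *(Bounded differences [24].) Let $Z$ be a function of independent inputs that changes by at most $c_i$ when input $i$ changes. Then $\mathbb P(Z\ge\mathbb EZ+y)\le\exp(-2y^2/\sum c_i^2)$ for $y>0$.*

(b) *(Contraction [25, Theorem 4.12].) If the $\varphi_t$ are 1-Lipschitz and vanish at zero, then $\mathbb E\max_w|\sum_t\sigma_t\varphi_t(w_t)|\le2\,\mathbb E\max_w|\sum_t\sigma_tw_t|$, where $w$ runs over any finite set.*

(c) *(Negative association [26].) If $(Y_t)$ is a uniformly random permutation of a list of reals and the $\varphi_t$ are nonnegative and nondecreasing, then $\mathbb E\prod_t\varphi_t(Y_t)\le\prod_t\mathbb E\varphi_t(Y_t)$.*

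(d) *(Nets [27].) The unit sphere of $\mathbb R^d$ has an $a$-net of size at most $(1+2/a)^d$. On the sphere, a seminorm is at most twice its maximum on a $1/2$-net. The modulus of a quadratic form is at most twice its maximum on a $1/4$-net.*

For $I\subset[B]$, let $\Phi_I$ be given by (1) with $t$ restricted to the frames in $I$.

**Lemma 2.** *Fix $I$, $u\in\mathbb R^M$, $w\in\mathbb R^n$ and $\xi>0$. With probability at least $1-2e^{-\xi}$,*
$$|\langle u,\Phi_Iw\rangle|\le2\|u\|_2\|w\|_2\sqrt{\xi/M}+\xi\|u\|_\infty\|w\|_\infty.\tag{4}$$
*For fixed $\Lambda\subset[n]$, $S\subset[M]$ and an integer $j\ge1$,*
$$\mathbb P\big(|\{t\in\Lambda:h(t)\in S\}|\ge j\big)\le\Big(\frac{e|\Lambda||S|}{jM}\Big)^j.\tag{5}$$

**Proof of Lemma 2.** See Appendix A. □

### 3.1. Recovery of All Sparse Signals

Section 3.2 will need a slightly more general isometry constant. Fix a possibly empty set $T\subset[N]$ and an integer $1\le K_1\le N$. Let $\delta(T,K_1)$ be the maximum of $\big|\|As\|_2^2-1\big|$ over unit vectors with at most $K_1$ nonzero entries outside $T$. In particular, $\delta_K=\delta(\emptyset,K)$. Put
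$$H=|T|+K_1\log\frac{eN}{K_1},\qquad \omega^2=\frac{6\mu^2H}{N},\qquad D=\omega^2n,\qquad \lambda=\omega\sqrt B=\sqrt{\frac DM}.$$
In this subsection we assume $48\mu^2H\le M\le N$. Then $\omega\le\lambda\le1/2$ and $D\ge6H>\log(en)$.

For each $S\subset[N]$ of size $K_1$, take a $1/4$-net of the unit sphere of $\mathbb R^{T\cup S}$ as in Lemma 1(d). Let $X\subset\mathbb R^n$ be the image under $\Psi$ of the union of these nets. Define
$$Q(x,w)=\langle\Phi x,\Phi w\rangle-\langle x,w\rangle.$$
Then
$$|X|\le\binom N{K_1}9^{|T|+K_1}\le e^{D},\qquad \delta(T,K_1)\le2\max_{x\in X}|Q(x,x)|.\tag{6}$$

For $k\ge0$ with $2^k\le n$, put
$$m_k=2^k,\qquad \nu_k=m_k/n,\qquad E_k=m_k\log(e/\nu_k).$$
Note that $E_0=\log(en)$ and $1.18\le E_k/E_{k-1}\le2$. The next lemma contains all that we need about the basis.

**Lemma 3.** *Every $x\in X$ has $\|x\|_\infty\le\omega$, and for every $c\in\mathbb R^n$,*
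$$\mathbb E\max_{x\in X}\Big|\sum_t\sigma_tc_tx_t\Big|\le\omega\|c\|_2.\tag{7}$$
*Moreover, there are deterministic sets $P_k\subset\mathbb R^n\times(0,\infty)$ with $|P_k|\le e^{7E_k}$ such that each $x\in X$ admits $(p_k,a_k)\in P_k$ with*
$$\|x-p_k\|_\infty\le a_k,\qquad \sum_km_ka_k^2\le6\omega^2.\tag{8}$$

**Proof of Lemma 3.** See Appendix B. □

Write $\operatorname{soft}(y,a)=\operatorname{sign}(y)(|y|-a)_+$, applied entrywise to vectors. We split $x\in X$ into its peaks $z$ and a clipped remainder $x^\flat$:
$$\tau=\omega^{-1/8}n^{-1/2},\qquad z=\operatorname{soft}(x,\tau),\qquad x^\flat=x-z.$$
The RIP will follow from two conditions.

- **(3-1)** (Lemma 5) Collisions between peaks cause little distortion.
- **(3-2)** (Lemma 6) Collisions involving the clipped remainder cause little distortion.

For (3-1), we approximate the peaks by a chain.

**Lemma 4.** *There is $k_*\ge1$ with $m_{k_*}\le n$ and $E_{k_*}\le2D$ for which the following holds. To each $x\in X$ one can assign vectors $z_{-1}=0,z_0,\dots,z_{k_*}=z$ and numbers $\beta_0,\dots,\beta_{k_*}$ so that, with $\Delta_k=z_k-z_{k-1}$:*

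(i) *$\|z_k\|_2\le1$, $\|\Delta_k\|_2\le1$ and $\|z_k-z\|_\infty+\|z_{k-1}-z\|_\infty\le\beta_k$;*

(ii) *$\sum_km_k\beta_k^2\le C\omega^2$;*

(iii) *$\|\Delta_k\|_0\le n\nu_k^{1/32}$;*

(iv) *as $x$ ranges over $X$, the pair $(z_{k-1},z_k)$ takes at most $e^{14E_k}$ values.*

**Proof of Lemma 4.** See Appendix C. □

Let $\mathcal W$ be the finite deterministic set consisting of all $x\in X$ and all their vectors $z_k$. For $I\subset[B]$ and $J=[B]\setminus I$, define
$$R_J=\max_{w\in\mathcal W}\|\Phi_Jw\|_2,$$
$$U_I=\max_{x\in X}\sum_{k=0}^{k_*}\big|\langle\Phi_I\Delta_k,\Phi_J(z_k+z_{k-1})\rangle\big|,\qquad V_I=\max_{x\in X}\big|\langle\Phi_Ix^\flat,\Phi_J(x+z)\rangle\big|.$$

**Lemma 5** (Condition (3-1)). *For $\zeta\ge1$, conditionally on $\Phi_J$, with probability at least $1-Cn^{-\zeta}$,*
$$U_I\le C\zeta(\lambda R_J+\lambda^2).$$

**Proof of Lemma 5.** See Appendix D. □

**Lemma 6** (Condition (3-2)). *For $\zeta\ge1$, conditionally on $\Phi_J$, with probability at least $1-3n^{-\zeta}$,*
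$$V_I\le C\zeta(\lambda+\omega^{2/3})R_J.$$

**Proof of Lemma 6.** See Appendix E. □

Together, the two conditions give the main bound.

**Theorem 1** (Isometry bound). *Fix $T$ and $K_1$, let $H=|T|+K_1\log(eN/K_1)$, and suppose $48\mu^2H\le M\le N$. With probability at least $1-1/N$, the encoder (1) satisfies*
$$\delta(T,K_1)\le C\left[\Big(\frac{\mu^2H}{M}\Big)^{1/2}+\Big(\frac{\mu^2H}{N}\Big)^{1/3}\right].\tag{9}$$

**Proof of Theorem 1.** Let $Y=\max_{w\in\mathcal W}|Q(w,w)|$. On each frame, $\Phi$ acts as a signed permutation. Hence, for a uniformly random subset $I\subset[B]$ with complement $J$,
$$Q(x,w)=\sum_{l\ne l'}\langle\Phi_{\{l\}}x,\Phi_{\{l'\}}w\rangle=4\,\mathbb E_I\langle\Phi_Ix,\Phi_Jw\rangle.$$
Since $Q$ is symmetric,
$$Q(z_j,z_j)=\sum_{k\le j}Q(\Delta_k,z_k+z_{k-1}),\qquad Q(x,x)=Q(z,z)+Q(x^\flat,x+z).$$
It follows that $Y\le4\,\mathbb E_I(U_I+V_I)$.

Let $q=\log(en)$. Suppose $Z\ge0$ satisfies $\mathbb P(Z>\zeta a)\le Cn^{-\zeta}$ for all $\zeta\ge1$. Integrating the tail and using $\zeta^{q-1}=n^{\log\zeta}\le n^{\zeta/2}$ gives $\|Z\|_{L^q}\le Ca$. We apply this conditionally on $\Phi_J$. With $\epsilon_0=\lambda+\omega^{2/3}$, Lemmas 5 and 6 yield
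$$\|Y\|_{L^q}\le C\epsilon_0\max_J\|R_J\|_{L^q}+C\lambda^2.$$

Since $\mathbb E[\Phi\mid\Phi_J]=\Phi_J$, Jensen's inequality gives $\|R_J\|_{L^q}\le\|R_{[B]}\|_{L^q}$. Every $w\in\mathcal W$ has norm at most one, so $R_{[B]}^2\le1+Y$. Therefore
$$\|Y\|_{L^q}\le C\epsilon_0\big(1+\|Y\|_{L^q}\big)^{1/2}+C\lambda^2.$$
As $Y$ is bounded and $\epsilon_0\le2$, this implies $\|Y\|_{L^q}\le C\epsilon_0$. By Markov's inequality, $Y\le eC\epsilon_0$ with probability at least $1-e^{-q}\ge1-1/N$. Now (6) gives (9). □

**Corollary 1** (Optimal order of measurements). *Let $0<\delta<1$ and $M\le N$, and suppose*
$$M\ge C\mu^2\delta^{-2}K\log(eN/K),\qquad N\ge C\mu^2\delta^{-3}K\log(eN/K).$$
*Then $\delta_K\le\delta$ with probability at least $1-1/N$.*

**Proof of Corollary 1.** Take $T=\emptyset$ and $K_1=K$ in Theorem 1. □

If the second condition fails, then $N$ itself is $O_{\mu,\delta}(K\log(eN/K))$, and $M=N$ makes $A$ orthogonal. Thus $O_{\mu,\delta}(K\log(eN/K))$ measurements suffice for every $K$. Applied at order $2K$, the corollary supplies the hypothesis of [1] and gives (3) for all signals simultaneously.

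### 3.2. Recovery of a Given Signal at the Gaussian Threshold

For one prescribed signal we also obtain the leading constant. The additional ingredient is a sharp estimate of the correlations between the incorrect columns and the measured sign pattern. As usual, $A_T$ consists of the columns of $A$ indexed by $T$.

**Lemma 7.** *Fix $0<\varepsilon<1$ and $C_1>0$, and put $\rho=K/N$. Suppose that*
$$(2+\varepsilon)K\log(1/\rho)\le M\le C_1K\log(1/\rho),$$
*and that $K$ and $1/\rho$ are sufficiently large in terms of $\varepsilon,\mu,C_1$. Fix $T$ of size $K$ and $\varsigma\in\{\pm1\}^T$, and let $g=A'A_T\varsigma$. With probability at least $1-4\rho^{\varepsilon/8}$,*
$$\sum_{j\notin T}\big(|g_j|-1+\varepsilon/24\big)_+^2\le K\rho^{\varepsilon/8}.\tag{10}$$

**Proof of Lemma 7.** See Appendix F. □

**Theorem 2** (Gaussian constant). *For $0<\varepsilon<1$ and $\mu\ge1$ there is $C_*=C_*(\varepsilon,\mu)$ with the following property. Suppose $K\ge C_*$, $N\ge C_*K$ and*
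$$(2+\varepsilon)K\log(N/K)\le M\le N.$$
*Fix any $K$-sparse $s$. With probability at least $1-6(K/N)^{\varepsilon/8}$, for all $\eta\ge0$ and $\|v\|_2\le\eta$, every solution of (2) satisfies $\|\hat s-s\|_2\le C_*\eta$. In particular, recovery is exact when $\eta=0$.*

**Proof of Theorem 2.** For a suitable $C_1=C_1(\mu)$, the case $M>C_1K\log(N/K)$ follows from Corollary 1 and (3). We may therefore assume that Lemma 7 applies. Below, $o(1)$ denotes a quantity that tends to zero as $\min(K,N/K)\to\infty$, with $\varepsilon$ and $\mu$ fixed.

Choose $T\supset\operatorname{supp}s$ of size $K$, and $\varsigma\in\{\pm1\}^T$ agreeing with the signs of the nonzero entries of $s$. For fixed $\alpha\in(0,1)$ and $K_1=\lceil\alpha K\rceil$,
$$\frac{K+K_1\log(eN/K_1)}M\le\alpha+o(1),\qquad \frac{K+\log(eN)}M=o(1).$$
Take $\alpha=\alpha(\mu)$ small. By Theorem 1 and Lemma 7, with the stated probability we have (10) together with
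$$\delta(T,K_1)\le1/2,\qquad \delta(T,1)=o(1).$$

Let $d=\hat s-s$, so that $\|Ad\|_2\le2\eta$. Split $T^c$ into blocks $S_1,S_2,\dots$ of size $K_1$, the last possibly smaller, in decreasing order of $|d_j|$. Then $\sum_{i\ge2}\|d_{S_i}\|_2\le\|d_{T^c}\|_1/\sqrt{K_1}$, and
$$\sqrt{1/2}\,\|d_{T\cup S_1}\|_2\le2\eta+\sqrt{3/2}\sum_{i\ge2}\|d_{S_i}\|_2.$$
Hence
$$\|d\|_2\le3\eta+3\|d_{T^c}\|_1/\sqrt{\alpha K}.\tag{11}$$

On the other hand, $\|s+d\|_1\le\|s\|_1$ implies
$$\|d_{T^c}\|_1\le-\langle\varsigma,d_T\rangle=-\langle A_T\varsigma,Ad\rangle+\langle g_T-\varsigma,d_T\rangle+\langle g_{T^c},d_{T^c}\rangle.$$
The first term is at most $3\sqrt K\eta$. The second is at most $\delta(T,1)\sqrt K\|d\|_2$. By (10), the third is at most
$$(1-\varepsilon/24)\|d_{T^c}\|_1+\rho^{\varepsilon/16}\sqrt K\|d\|_2.$$
Therefore
$$\frac{\varepsilon}{24}\cdot\frac{\|d_{T^c}\|_1}{\sqrt K}\le3\eta+o(1)\|d\|_2.$$
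Substituting this into (11) and absorbing the term $o(1)\|d\|_2$ completes the proof. □

### 3.3. The Minimum Number of Additions

A *linear encoder* here is a straight-line program that computes $\Phi x$ from the samples by two-input additions and multiplications by constants. The matrix $\Phi\in\mathbb R^{M\times N}$ is now arbitrary, and multiplications are free.

**Theorem 3** (Lower bound on additions). *Fix $\rho,\delta\in(0,1)$, and let $\Psi$ be the orthonormal DCT-II basis. If $K\ge\rho N$ and $\Phi\Psi$ has $\delta_K\le\delta$, then every linear encoder for $\Phi$ uses at least $N-M-o(N)$ additions as $N\to\infty$. The $o(N)$ term depends only on $\rho$ and $\delta$.*

**Proof of Theorem 3.** Suppose the program has $a$ additions. Its underlying graph starts with $N$ isolated inputs, and each addition merges at most two components. At least $N-a$ components remain, and at most $M$ of them contain an output. Thus $\Phi$ has at least $N-a-M$ zero columns.

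Szemerédi's theorem [28] states that, for fixed $L$, a subset of $[N]$ without an $L$-term arithmetic progression has size $o(N)$. It therefore suffices to exclude such a progression among the zero columns for one $L=L(\rho,\delta)$.

Suppose there is one, with difference $d\le N/(L-1)$. Let $x$ be its indicator divided by $\sqrt L$, and let $s=\Psi'x$. Then $\|s\|_2=1$ and $As=0$. With indices starting from zero, $\Psi_{tj}=c_j\cos(\pi(t+\frac12)j/N)$, where $|c_j|\le\sqrt{2/N}$. Summing a geometric series gives
$$|s_j|\le\sqrt{\frac2{NL}}\cdot\frac1{2\operatorname{dist}(dj/(2N),\mathbb Z)}.$$
Let $T$ be the set of $j$ for which this distance is at most $\rho/8$. Then $\|s_{T^c}\|_2^2\le32/(L\rho^2)$.

As $j$ runs through $0,\dots,2N-1$, the point $dj/(2N)$ runs uniformly through a subgroup of $\mathbb R/\mathbb Z$ of order at least $2N/d\ge2(L-1)$. Hence, for $L\ge1+2/\rho$,
$$|T|\le2N\Big(\frac\rho4+\frac1{2(L-1)}\Big)\le K.$$
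Splitting the columns into $\lceil N/K\rceil$ blocks shows that $\|A\|^2\le4/\rho$. Since $A_Ts_T=-A_{T^c}s_{T^c}$,
$$(1-\delta)\Big(1-\frac{32}{L\rho^2}\Big)\le\frac{128}{L\rho^3}.$$
This is false for large $L$. □

## 4. Discussion

Table 2 compares sufficient numbers of measurements for Fourier-type bases and a fixed isometry constant.

**Table 2.** Encoding cost and RIP guarantees.

| Encoder | Additions | Sufficient order of $M$ |
|---|---|---|
| Bernoulli, as in [1] | $M(N-1)$ | $K\log(eN/K)$ |
| Random demodulator [6] | $N-M$ | $K\log^6N$ |
| Hashed sampling [5] | $M\operatorname{polylog}N$ | $K\log N\log^2(K\log N)$ |
| Random sampling [8] | $0$ | $K\log^2K\log N$ |
| Encoder (1) | $N-M$ | $K\log(eN/K)$ |

The results have the following limits.

- The constants are large and have not been optimized. We make no claim for the particular values $N=1000$, $K=100$ of [1].
- Some incoherence is necessary. For $\Psi=I$ and $M<N$, two samples share an accumulator, so $\delta_2=1$.
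- The proofs use the random signs, and they do not cover the unsigned matrices of [3,4].
- Theorem 2 shows that the Gaussian constant is sufficient for (1). We have not shown that it is necessary for this encoder.
- Theorem 3 concerns $K$ proportional to $N$. For much smaller $K$, an encoder can skip most samples.

## 5. Conclusions

For signals that are sparse in a bounded orthonormal basis, one signed addition per sample gives the optimal order of measurements for the RIP. For a prescribed signal with $K$ and $N/K$ large, it also gives the leading constant of Gaussian sensing under basis pursuit. For the DCT with proportional sparsity, its number of additions is minimal up to $o(N)$. Whether the second term in (9) can be removed remains open.

## Appendix A. Proof of Lemma 2

Let $V=\|u\|_2^2\|w\|_2^2/M$ and $a=\|u\|_\infty\|w\|_\infty$. We may assume both are positive. Let $|\theta|\le1/a$. Average over the signs, and apply Lemma 1(c) to $(|u_{h(t)}|)$ in each frame. Since $\cosh y\le1+y^2$ for $|y|\le1$,
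$$\mathbb Ee^{\theta\langle u,\Phi_Iw\rangle}\le\prod_t\mathbb E\cosh(\theta w_tu_{h(t)})\le e^{\theta^2V}.$$
Markov's inequality with $|\theta|=\min(\sqrt{\xi/V},1/a)$ gives (4).

Any $j$ distinct indices are all mapped into $S$ with probability at most $(|S|/M)^j$. A union bound over the $j$-subsets of $\Lambda$ gives (5).

## Appendix B. Proof of Lemma 3

Let $p=2\log(eN/K_1)\ge2$. For $c\in\mathbb R^n$ and $g=\Psi'c$, define
$$F(c)=\tfrac12\|g_T\|_2^2+\tfrac12K_1^{1-2/p}\|g_{T^c}\|_p^2.$$
The inequalities of Hölder and Cauchy–Schwarz give
$$\langle c,x\rangle^2\le2F(c)\qquad(x\in X).\tag{B1}$$

The function $\frac12\|\cdot\|_p^2$ is continuously differentiable. At $g\ne0$, its second derivative in direction $w$ is at most
$$(p-1)\|g\|_p^{2-p}\sum_j|g_j|^{p-2}w_j^2\le(p-1)\|w\|_p^2.$$
The entries of $\Psi$ are bounded by $\mu/\sqrt N$, and $(N/K_1)^{2/p}\le e$. Since $\frac{\mu^2}N\big(|T|+e(p-1)K_1\big)\le\omega^2$, we obtain, for each coordinate vector $\mathbf e_t$,
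$$F(c+\alpha\mathbf e_t)\le F(c)+\alpha\,\partial_tF(c)+\omega^2\alpha^2/2.\tag{B2}$$

In particular, $F(\mathbf e_t)\le\omega^2/2$, so (B1) gives $\|x\|_\infty\le\omega$. Applying (B2) one coordinate at a time gives $\mathbb EF(\sum_t\sigma_tc_t\mathbf e_t)\le\omega^2\|c\|_2^2/2$. Together with (B1), this proves (7).

Next, fix $x\in X$ and put $G(c)=F(c)-\langle c,x\rangle$. Then $G(0)=0$, and $G\ge-1/2$ by (B1). Let $\eta_0=\omega/\sqrt n$ and $c^{(1)}=0$. At step $i$, choose $t$ maximizing $|x_t-\partial_tF(c^{(i)})|$. Let $\alpha_i$ be this maximum, rounded down to a multiple of $\eta_0$, and set
$$c^{(i+1)}=c^{(i)}+\operatorname{sign}\big(x_t-\partial_tF(c^{(i)})\big)\,\omega^{-2}\alpha_i\mathbf e_t.$$
By (B2), this step decreases $G$ by at least $\alpha_i^2/(2\omega^2)$. Therefore
$$\sum_i\alpha_i^2\le\omega^2.\tag{B3}$$

For each $k$, choose $i\in[m_k,2m_k)$ minimizing $\alpha_i$. Set $p_k=\nabla F(c^{(i)})$ and $a_k=\alpha_i+\eta_0$. Then $\|x-p_k\|_\infty\le a_k$. The index intervals are disjoint, so
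$$\sum_km_ka_k^2\le2\sum_i\alpha_i^2+2\eta_0^2\sum_km_k\le6\omega^2.$$

It remains to count the possible pairs. Write $m=m_k$. The vector $\omega^2c^{(i)}/\eta_0$ has integer entries, of which at most $2m$ are nonzero. By (B3), its $\ell_1$ norm is at most $\sqrt{2mn}\le2n$. The number of such vectors is at most
$$\sum_{l\le2m}2^l\binom nl\binom{2n}l\le4^m(en/m)^{4m}.$$
Also, $\alpha_i/\eta_0$ is an integer in $[0,\sqrt{n/m}]$, so it takes at most $en/m$ values. Since $F$ does not depend on $x$, these data determine $(p_k,a_k)$. There are thus at most $e^{7E_k}$ pairs.

## Appendix C. Proof of Lemma 4

Let $k_*$ be the least $k$ with $E_k\ge D$. It exists because the largest admissible $k$ has $E_k>n/2\ge D$. Since $E_0<D$, we have $k_*\ge1$ and $E_{k_*}\le2D$. The inequality $\nu\log(e/\nu)\le2\sqrt\nu$ gives
$$\nu_{k_*}\ge\omega^4/4\ge\omega^8.\tag{C1}$$

For each $x$, fix pairs $(p_k,a_k)$ as in Lemma 3. For $0\le k<k_*$, define
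$$\phi_k=\omega(m_kn)^{-1/4},\qquad z_k=\operatorname{soft}(p_k,\tau+\phi_k+a_k),\qquad b_k=2a_k+\phi_k.$$
Put $b_{-1}=\omega$, $b_{k_*}=0$ and $\beta_k=b_k+b_{k-1}$.

If $x_t\ge0$, then for $0\le k<k_*$,
$$(x_t-\tau-b_k)_+\le(z_k)_t\le(x_t-\tau-\phi_k)_+,\tag{C2}$$
and the symmetric statement holds if $x_t\le0$. Hence every $(z_k)_t$ lies between $0$ and $x_t$. Also $\|z_k-z\|_\infty\le b_k$, which holds for $k=-1$ because $\|x\|_\infty\le\omega$. This proves (i).

Property (ii) follows from (8) and $\sum_km_k\phi_k^2=\omega^2\sum_k\sqrt{\nu_k}\le4\omega^2$.

For (iii), note that $\Delta_k$ is supported where $|x_t|>\tau$. If $\nu_k\ge\omega^8$, its support therefore has size at most
$$\tau^{-2}=n\omega^{1/4}\le n\nu_k^{1/32}.$$
If $\nu_k<\omega^8$, then $k<k_*$ by (C1). Since $\phi_k$ decreases in $k$, (C2) shows that $\Delta_k$ is supported where $|x_t|>\phi_k$. Its support then has size at most
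$$\phi_k^{-2}=n\sqrt{\nu_k}/\omega^2\le n\nu_k^{1/4}\le n\nu_k^{1/32}.$$

Finally, for $k<k_*$, each $z_k$ is determined by an element of $P_k$, which gives (iv). For $k=k_*$, the pair is determined by $x$, and $|X|\le e^D\le e^{E_{k_*}}$.

## Appendix D. Proof of Lemma 5

For $u\in\mathbb R^M$, let $\tilde u\in\mathbb R^n$ list each $|u_b|$ exactly $B$ times, in decreasing order. Define the norm $\|u\|_{(m)}=\sum_{i\le m}\tilde u_i$. We first record a form of Hardy's inequality:
$$\Big(\sum_k\frac{\|u\|_{(m_k)}^2}{m_k}\Big)^{1/2}\le4\sqrt B\,\|u\|_2.\tag{D1}$$
Indeed, let $y_l$ be the Euclidean norm of $\tilde u$ on the indices in $(2^{l-1},2^l]$, for $l\ge0$. Then $\|u\|_{(m_k)}/\sqrt{m_k}\le\sum_{l\le k}2^{(l-k)/2}y_l$, and Young's convolution inequality gives (D1).

Condition on $\Phi_J$ and write $R=R_J$. The case $R=0$ is trivial. Fix $k$ and one possible pair $(z_{k-1},z_k)$. The vector $u=\Phi_J(z_k+z_{k-1})$ is now fixed, and $\|u\|_2\le2R$. Let
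$$S=\Big\{b:\ |u_b|>2R\sqrt{B/m_k}\;\nu_k^{1/128}\Big\},\qquad\text{so that}\qquad |S|\le\frac{m_k}{B}\,\nu_k^{-1/64}.$$
Below, $u_S$ and $u_{S^c}$ are extended by zero.

*Heavy accumulators.* Let $\Lambda$ be the part of the support of $\Delta_k$ lying in the frames of $I$. By Lemma 4(iii), $|\Lambda||S|/M\le m_k\nu_k^{1/64}$. Apply (5) with $j=\lceil1024\zeta\rceil m_k$. Fewer than $j$ indices of $\Lambda$ are mapped into $S$, except with probability
$$(\nu_k/e)^{j/64}\le e^{-16\zeta E_k}.$$
Divide these indices into at most $j/m_k$ groups of size at most $m_k$. Each accumulator receives at most $B$ indices, so the sum of $|u_{h(t)}|$ over one group is at most $\|u\|_{(m_k)}$. Thus
$$|\langle u_S,\Phi_I\Delta_k\rangle|\le C\zeta\|\Delta_k\|_\infty\|u\|_{(m_k)}.\tag{D2}$$

*Light accumulators.* By Lemma 4(i) and (ii), $\|\Delta_k\|_\infty\le C\omega/\sqrt{m_k}$. Apply (4) with $\xi=16\zeta E_k$. Except with probability $2e^{-16\zeta E_k}$,
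$$|\langle u_{S^c},\Phi_I\Delta_k\rangle|\le C\zeta R\Big(\sqrt{E_k/M}+\lambda\,\nu_k^{1/128}\log(e/\nu_k)\Big).\tag{D3}$$

*Summation.* By Lemma 4(iv), both bounds hold for all $k$ and all pairs, except with probability
$$3\sum_ke^{14E_k-16\zeta E_k}\le Cn^{-\zeta}.$$
On this event, fix any $x\in X$. The $E_k$ grow geometrically up to at most $2D$, and the $\nu_k$ double up to at most one. Hence the right sides of (D3) sum to at most $C\zeta\lambda R$.

For (D2), Lemma 4(i) gives $\|u-2\Phi_Jz\|_\infty\le B\beta_k$. Therefore
$$\|u\|_{(m_k)}\le2\|\Phi_Jz\|_{(m_k)}+Bm_k\beta_k.$$
The vector $\Phi_Jz$ is the same at every scale. By Cauchy–Schwarz, (D1) and Lemma 4(ii),
$$\sum_k\beta_k\Big(2\|\Phi_Jz\|_{(m_k)}+Bm_k\beta_k\Big)\le C\omega\sqrt B\,R+CB\omega^2=C(\lambda R+\lambda^2).$$
Adding the two contributions proves the lemma.

## Appendix E. Proof of Lemma 6

Condition on $\Phi_J$, write $R=R_J$, and let $r=\lfloor D\omega^{5/12}\rfloor<M$. For $x\in X$, the vector $u=\Phi_J(x+z)$ is fixed and has norm at most $2R$. Write $u=u^{(1)}+u^{(2)}$, where $u^{(1)}$ keeps the $r$ entries of largest modulus.

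We have $\|u^{(2)}\|_\infty\le2R/\sqrt{r+1}$, $\|x^\flat\|_\infty\le\tau$ and $\|x^\flat\|_2\le1$. Apply (4) with $\xi=2\zeta D$ and take a union bound over $X$. Except with probability $2e^{-\zeta D}\le2n^{-\zeta}$, every $x\in X$ satisfies
$$|\langle u^{(2)},\Phi_Ix^\flat\rangle|\le C\zeta R\Big(\lambda+\frac{D\tau}{\sqrt{D\omega^{5/12}}}\Big)=C\zeta R(\lambda+\omega^{2/3}).\tag{E1}$$
If $r=0$, this finishes the proof.

Suppose $r\ge1$, and consider the seminorm $\Theta(w)=\max_{x\in X}|\langle w,\Phi_Ix^\flat\rangle|$ on $\mathbb R^M$. Fix a unit vector $w$ and condition on $h$. The number $w_{h(t)}x_t^\flat$ is obtained by clipping $w_{h(t)}x_t$ at level $\tau|w_{h(t)}|$. Since $\sum_tw_{h(t)}^2=B$, Lemma 1(b) and (7) give
$$\mathbb E[\Theta(w)\mid h]\le2\omega\sqrt B=2\lambda.$$
Changing $\sigma_t$ changes $\Theta(w)$ by at most $2\tau|w_{h(t)}|$. By Lemma 1(a),
$$\mathbb P\big(\Theta(w)>2\lambda+\tau\sqrt{2B\xi}\big)\le e^{-\xi}.$$

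Take a $1/2$-net of each $r$-dimensional coordinate sphere of $\mathbb R^M$. Together they have at most $\exp(3r\log(en/r))$ points. Choose $\xi=4\zeta r\log(en/r)$. Since $y\log(en/y)$ increases on $(0,n]$,
$$\tau\sqrt{2B\xi}\le C\sqrt\zeta\,\lambda\,\omega^{1/12}\sqrt{\log(e/\omega)}\le C\zeta\lambda.$$
By a union bound and Lemma 1(d), $\Theta(w)\le C\zeta\lambda$ for all $r$-sparse unit vectors, except with probability $n^{-\zeta}$. On this event, $|\langle u^{(1)},\Phi_Ix^\flat\rangle|\le C\zeta\lambda R$ for all $x\in X$. Together with (E1), this proves the lemma.

## Appendix F. Proof of Lemma 7

Let $x=\Psi_T\varsigma/\sqrt K$, so that $\|x\|_2=1$ and $x_t^2\le\mu^2\rho$. Write $x^{(b)}$ for its restriction to $h^{-1}(b)$, and likewise for other vectors. Fix $0<\gamma\le1/(16\mu)$ so small that
$$(1+512\mu\gamma)(1+3\gamma)+\gamma^2\le1+\varepsilon/12.\tag{F1}$$
We use repeatedly that $N/M\ge1/(C_1\rho\log(1/\rho))$. Thus $e^{-cN/M}$ decays faster than every power of $\rho$, for each fixed $c>0$.

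*Load of the signal.* The variable $\|x^{(b)}\|_2^2$ is a sum over frames of independent terms in $[0,\mu^2\rho]$, and its mean is $1/M$. Let $\mathcal E$ be the event that $\|x^{(b)}\|_2^2\le\gamma^2K/M$ for all $b$. The Chernoff bound gives
$$\mathbb P(\mathcal E^c)\le M\Big(\frac e{\gamma^2K}\Big)^{\gamma^2N/(\mu^2M)}\le\rho.$$
The last step holds for large $K$ and $1/\rho$, because the base is then at most $K^{-1/2}$ and $M\le C_1K\log(1/\rho)$.

*Load of a column.* Fix $j\notin T$, and let $\psi$ be column $j$ of $\Psi$, so that $\langle\psi,x\rangle=0$. Put
$$w_b=\|\psi^{(b)}\|_2\|x^{(b)}\|_2,\qquad W_b=\langle\psi^{(b)},x^{(b)}\rangle.$$
We always have $\|\psi^{(b)}\|_2^2\le2\mu^2/M$. Call $b$ overloaded if $\|\psi^{(b)}\|_2^2>(1+\gamma)/M$.

Given $h(t)=b$, index $t$ contributes at most $\mu^2/N\le\gamma/(2M)$ to this squared norm. The other frames contribute independent terms in $[0,\mu^2/N]$ with total mean at most $1/M$. Lemma 1(a) therefore gives
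$$\mathbb E\sum_{b\text{ overloaded}}\|x^{(b)}\|_2^2=\sum_tx_t^2\,\mathbb P(h(t)\text{ is overloaded})\le e^{-\gamma^2N/(4\mu^4M)}.$$
By Markov's inequality, the sum over overloaded $b$ is at most $\gamma/\mu^2$, except with probability $(\mu^2/\gamma)e^{-\gamma^2N/(4\mu^4M)}$.

The vector $W=(W_b)$ has mean zero. It is a sum over frames of independent vectors, whose squared norms are deterministic and add up to $\sum_t\psi_t^2x_t^2\le\mu^2/N$. Hence $\mathbb E\|W\|_2\le\mu/\sqrt N\le\gamma/(2\sqrt M)$. By Lemma 1(a),
$$\mathbb P\big(\|W\|_2>\gamma/\sqrt M\big)\le e^{-\gamma^2N/(8\mu^2M)}.$$

Consequently there is an event $\mathcal G_j$, determined by $h$ and with $\mathbb P(\mathcal G_j^c)\le\rho^2/(4\mu^2)$, on which
$$\sum_bw_b^2\le\frac{1+3\gamma}M,\qquad \sum_bW_b^2\le\frac{\gamma^2}M.\tag{F2}$$

*Averaging over the signs.* Since $\sum_bW_b=0$, we have $g_j=\sqrt K\sum_bZ_b$, where
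$$Z_b=(\Phi\psi)_b(\Phi x)_b-W_b.$$
Given $h$, the $Z_b$ are independent and centered, and direct expansion gives $\mathbb E[Z_b^2\mid h]\le w_b^2+W_b^2$. The even moments of a sum of random signs are at most the Gaussian ones. Cauchy–Schwarz therefore gives $\mathbb E[|Z_b|^l\mid h]\le l!\,(4w_b)^l$.

Let $|\theta|\le M/\sqrt K$. On $\mathcal E$ we have $|\theta|w_b\le2\mu\gamma\le1/8$, so
$$\mathbb E[e^{\theta Z_b}\mid h]\le1+\tfrac12\theta^2(w_b^2+W_b^2)+256\mu\gamma\,\theta^2w_b^2.$$
By (F1) and (F2), on $\mathcal E\cap\mathcal G_j$,
$$\mathbb E[e^{\vartheta g_j}\mid h]\le\exp\Big(\big(1+\tfrac\varepsilon{12}\big)\frac{\vartheta^2K}{2M}\Big)\qquad(|\vartheta|\le M/K).$$

Put $t_0=1-\varepsilon/24$ and $\vartheta=t_0M/((1+\varepsilon/12)K)$. For small $\rho$ we have $\vartheta\ge1$, so $y_+^2\le e^{\vartheta y}$. Also $t_0^2/(1+\varepsilon/12)\ge1-\varepsilon/6$. Thus, on $\mathcal E\cap\mathcal G_j$,
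$$\mathbb E[(|g_j|-t_0)_+^2\mid h]\le2\exp\Big(-\frac{(1-\varepsilon/6)M}{2K}\Big)\le2\rho^{1+\varepsilon/4}.$$
For every $h$ we also have $\mathbb E[g_j^2\mid h]\le2K\sum_bw_b^2\le4\mu^2$. Summing over $j$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j\notin T}(|g_j|-t_0)_+^2\Big]\le N(2\rho^{1+\varepsilon/4}+\rho^2)\le3K\rho^{\varepsilon/4}.$$
Markov's inequality and $\mathbb P(\mathcal E^c)\le\rho$ yield (10) with the stated probability.
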